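# The Cost of Exact Deadline Probabilities and Expected Makespans in Hierarchical Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a task tree with independent, finitely supported integer durations, the standard exact algorithm builds a table with up to $S$ entries, where $S$ is obtained by multiplying support sizes at sequence nodes and adding them at parallel nodes. We ask how much of this work can be avoided in the worst case. Ignoring factors polynomial in the input length, we show the following for every fixed $\delta>0$. (1) Under the Strong Exponential Time Hypothesis (SETH), the expected makespan cannot be computed in time $S^{1-\delta}$, even for one parallel node over $O_\delta(1)$ sequences. (2) The probability of meeting a deadline can be computed exactly and deterministically in time $S^{1/2+\delta}$, but, under SETH, not in time $S^{1/2-\delta}$. (3) For straight-line programs that only add and multiply probabilities and nonnegative constants, the optimal exponent of the deadline problem is $2/3$, unconditionally.

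## 1. Introduction

A hierarchical plan combines primitive tasks in sequence and in parallel. When durations are uncertain, such a plan is commonly judged by its probability of meeting a deadline or by its expected makespan. Cohen, Shimony and Weiss [1] gave a deterministic approximation scheme for the first quantity. They also showed that the associated counting problem is #P-hard, and that computing the second quantity is NP-hard. Their exact baseline tabulates the distribution of every node, at a cost governed by the *table size* $S$ defined in Section 2.

These hardness results do not say whether the table can be avoided. For a single sequence it can: expectation is additive, and meet-in-the-middle [2] answers a deadline query in about $\sqrt S$ steps. Parallel nodes obstruct both shortcuts. For example, a sequence of three parallel nodes, each with table size $S^{1/3}$, has no balanced split into two independent summands.

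Our first contribution is an algorithm that nevertheless solves the deadline problem on every task tree in time $S^{1/2+\delta}$, up to polynomial factors (Sections 3 and 4).

The second contribution is a pair of lower bounds (Section 5). Under SETH, the exponent $1/2$ is optimal for deadlines, and the exponent $1$ of the plain table algorithm is optimal for expectations. Thus the expectation, which is trivial on sequences, is quadratically harder than the deadline probability on trees. Under the same hypothesis, the recent improvements on meet-in-the-middle for Subset Sum [3, 4] cannot extend to task trees. On general trees, both bounds also follow from the weaker assumption that the models of a Boolean formula cannot be counted exponentially faster than by enumeration.

Our algorithm uses subtraction, whereas the table algorithm does not. The third contribution is that this is necessary: for subtraction-free straight-line programs, the exponent of the deadline problem is exactly $2/3$ (Sections 4 and 6). This needs no complexity assumption. Section 7 discusses limitations, and Section 8 reviews related work.

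## 2. Problem statement

We use the model of [1]. Each leaf of a task tree $\tau$ is a primitive task, which lists finitely many nonnegative integer durations, in binary, with positive rational probabilities. Durations are independent. The makespan $X_v$ of a sequence node $v$ is the sum of its children's makespans, and that of a parallel node is their maximum. We write $P_v(x)=\Pr(X_v=x)$ and $F_v(t)=\Pr(X_v\le t)$, and likewise $P_X,F_X$ for any random variable $X$. The *deadline problem* asks for $F_\tau(T)$, and the *expectation problem* for $E[X_\tau]$. A *scenario* is a choice of one listed duration for every task.

Let $N$ be the number of nodes, $M$ the largest number of values listed by a task, and $I$ the length of the encoding of $\tau$. Fix $\ell=O(I)$, $\ell\ge2$, such that the sum of all listed durations is less than $2^\ell$. We may assume that deadlines are integers in $[0,2^\ell)$. The notation $O^*$ hides a polynomial in $I$, whose degree may depend on fixed constants such as $\delta$. A list of deadlines does not count towards $I$.

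**Definition 1.** For a leaf $v$, let $S_v$ be the number of its listed values. For a sequence node let $S_v=\prod_c S_c$, and for a parallel node let $S_v=\sum_c S_c$, where $c$ ranges over the children. The *table size* $S$ is the value at the root.

**Example 1.** A sequence of $L$ tasks with $M$ values each has $S=M^L$. Running $r$ such sequences in parallel, which is the shape of the Logistics plans in [1], gives $S=rM^L$.

In the algorithms we assume that the tree is binary. This can be arranged without changing $S$ and while at most doubling $N$. Note that $\log S=O(I)$.

Let $V_v$ be the set of listed values at a leaf, the sumset $V_a+V_b$ at a sequence node with children $a,b$, and $V_a\cup V_b$ at a parallel node. Then $X_v\in V_v$ and $|V_v|\le S_v$. The *table* of $v$ lists $P_v(x)$ and $F_v(x)$ for $x\in V_v$, in increasing order of $x$.

**Lemma 1.** *The table of a node $v$ whose subtree has $N_v$ nodes can be built in time $O^*(S_v)$, using $O(N_vS_v)$ additions and multiplications of probabilities.*

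*Proof.* Work bottom-up. At a sequence node $u$, convolution takes $O(S_aS_b)=O(S_u)$ operations. At a parallel node use $P_u(x)=P_a(x)F_b(x)+F_a(x-1)P_b(x)$. Prefix sums give $F_u$. Every descendant $u$ of $v$ has $S_u\le S_v$. After clearing denominators at the leaves, all numbers are integers with polynomially many bits. ∎

Both problems are therefore solvable in time $O^*(S)$, by a computation that never subtracts probabilities.

**Definition 2.** A *positive program* for $(\tau,T)$ is a straight-line program of binary additions and multiplications. Its inputs are nonnegative real constants and one variable $p_{v,x}$ for each task $v$ and listed value $x$. It must output $F_\tau(T)$ whenever each $(p_{v,x})_x$ is a probability vector with positive entries. The program may depend arbitrarily on the tree, the listed values and $T$.

## 3. Sum (sequence) nodes

The main difficulty is to evaluate the CDF of a sum at many points without forming the convolution. We do this when the values of one summand have the form $c+d$. Its probabilities may depend arbitrarily on the pair $(c,d)$, as they will when it contains parallel nodes.

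In this section $Q,C,D,B$ are nonempty finite sets, and $G\ge2$ satisfies
$$|Q||C|\le G,\qquad |C||D|\le G,\qquad |D||B|\le G.\tag{1}$$
We are given weights $\alpha(c,d)$ on $C\times D$ and $\beta(b)$ on $B$. Fix an integer $\nu\ge1$. The notation $\tilde O$ hides a power of $\ell\log G$ that may depend on $\nu$.

We begin with equalities. The proof counts modulo $m$ and subtracts the false matches, as in [7, 8], choosing $m$ greedily, as in [9, 10].

**Lemma 2.** *Suppose that each element $x$ of each of the four sets has an integer key $\bar x$ with $|\bar x|\le2^\ell$. The sums*
$$\sum_{c,d,b:\ \bar t+\bar c+\bar d+\bar b=0}\alpha(c,d)\beta(b),\qquad t\in Q,$$
*can all be computed deterministically with $\tilde O(G)$ arithmetic operations on weights and $\tilde O(G^{1+1/\nu})$ further time.*

*Proof.* Call $(t,c,d,b)$ a *false match modulo $m$* if $\Delta=\bar t+\bar c+\bar d+\bar b$ is a nonzero multiple of $m$. Form the list of numbers $-\bar t-\bar c$ and the list of numbers $\bar d+\bar b$. Each has length at most $G$. Sort both by residue modulo $m$, and then by value. The false matches of an entry of the first list form at most two contiguous runs in the second. Hence false matches can be counted in time $\tilde O(G)$, and listed in additional time nearly linear in their number.

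Let $k=\lceil G^{1/\nu}\rceil$, and let $\Pi$ consist of the first $k(\ell+2)$ primes. A nonzero $\Delta$ has at most $\ell+2$ prime factors. By averaging, for every $m$ there is a $p\in\Pi$ such that at most a $1/k$ fraction of the false matches modulo $m$ remain false matches modulo $\operatorname{lcm}(m,p)$. We find such a $p$ by trying all of $\Pi$.

Start with $m=1$, which has at most $G^2$ false matches, and take this step $\nu$ times. In time $\tilde O(G^{1+1/\nu})$ we obtain a modulus $m\le(\max\Pi)^\nu=\tilde O(G)$ with at most $G$ false matches.

Now multiply
$$\sum_{c,d}\alpha(c,d)z^{(\bar c+\bar d)\bmod m}\qquad\text{by}\qquad\sum_b\beta(b)z^{\bar b\bmod m}$$
modulo $z^m-1$. Fast polynomial multiplication [12] takes $\tilde O(m)$ operations. The coefficient with exponent $-\bar t\bmod m$ is the required sum for $t$ plus the weight of the false matches involving $t$. List all false matches and subtract their weights. ∎

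Next we replace equalities by inequalities, using a prefix decomposition in the manner of [11].

**Lemma 3.** *If the four sets consist of integers of absolute value less than $2^\ell$, then the sums*
$$\sum_{c,d,b:\ c+d+b\le t}\alpha(c,d)\beta(b),\qquad t\in Q,$$
*can all be computed within the bounds of Lemma 2.*

*Proof.* By subtracting from the total weight, it suffices to handle the condition $c+d+b>t$. Put $(x_1,x_2,x_3,x_4)=(-t,c,d,b)$ and
$$\sigma_j=\sum_{i=1}^4\lfloor x_i/2^j\rfloor,\qquad e_j=\sum_{i=1}^4\bigl(\lfloor x_i/2^j\rfloor\bmod2\bigr).$$
Then $\sigma_j=2\sigma_{j+1}+e_j$, $0\le e_j\le4$ and $\sigma_\ell\le0$. In particular, $\sigma_{j+1}>0$ implies $\sigma_j>0$. So $\sigma_0>0$ holds exactly when there is a $j<\ell$ with $\sigma_{j+1}\le0<\sigma_j$, and this $j$ is unique. The condition on $j$ is equivalent to
$$(\sigma_{j+1}=0\text{ and }e_j\ge1)\quad\text{or}\quad(\sigma_{j+1}=-1\text{ and }e_j\ge3).$$

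Fix $j$, one of the two alternatives, and four bits with an admissible sum $e_j$. Restrict each set to the elements with the prescribed bit, skipping the case if a set becomes empty. What remains is an instance of Lemma 2 with keys $\lfloor x_i/2^{j+1}\rfloor$, where the key of $t$ is increased by $1$ in the second alternative. There are at most $20\ell$ such cases, and they are disjoint. ∎

## 4. Task trees: mixed sequence/parallel

The distribution of a subtree need not be a convolution. Its set of possible values, however, is a union of a few sumsets whose proportions we can choose.

**Lemma 4.** *For every node $v$ and real $h\ge1$, one can find in time $O^*(S_v)$ pairs $(C,D)$ of subsets of $[0,2^\ell)$, at most as many as $v$ has leaves, such that $V_v=\bigcup(C+D)$ and*
$$|C|\le h,\qquad |D|\le\max(1,MS_v/h),\qquad |C||D|\le S_v.$$

*Proof.* We use induction. If $S_v\le h$, take $(V_v,\{0\})$. Otherwise, at a leaf take $(\{0\},V_v)$, and at a parallel node take the pairs of both children.

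It remains to treat a sequence node with children $a,b$. If $S_a\le h$, take the pairs of $b$ with parameter $h/S_a$, and replace each $C$ by $V_a+C$. If $S_a>h$, take the pairs of $a$ with parameter $h$, and replace each $D$ by $D+V_b$. In both cases the bounds follow from $S_v=S_aS_b$. ∎

Suppose that we are given $q\le S$ deadlines, and put $H=\sqrt{qS}$. The algorithm passes queries down the tree as long as they number at most $H$.

**Algorithm 1: Eval$(v,Q)$**, which returns $F_v(t)$ for all $t\in Q$.

1. If $v$ is a leaf, read the answers from its table.
2. If $v$ is a parallel node, call Eval with $Q$ on both children and multiply the answers.
3. If $v$ is a sequence node with children $a,b$, where $S_a\le S_b$:
   - **(a)** If $|Q|S_a\le H$, build the table of $a$, call Eval$(b,Q-V_a)$, and return $\sum_{x\in V_a}P_a(x)F_b(t-x)$ for each $t$.
   - **(b)** Otherwise, build both tables and apply Lemma 4 to $a$ with $h=H/|Q|$. For each $x\in V_a$, choose one representation $x=c+d$ in one pair and give it weight $\alpha(c,d)=P_a(x)$. All other weights $\alpha$ are zero. Apply Lemma 3 to each pair, with $B=V_b$ and $\beta=P_b$, and add the results.

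**Theorem 1.** *For every fixed $\delta>0$, the deadline probabilities of a task tree at any $q$ deadlines, $1\le q\le S$, can be computed exactly and deterministically in time $O^*((qS)^{1/2+\delta})$. The algorithm performs $N^2M\sqrt{qS}\,(\ell\log 2S)^{O(1)}$ arithmetic operations on probabilities, in an order that does not depend on the probabilities.*

*Proof.* Correctness follows from independence. Every call satisfies
$$|Q|\le H,\qquad |Q|S_v\le H^2,$$
since these hold at the root and are preserved by steps 2 and 3(a). Every query is a deadline minus a sum of durations of distinct tasks, so its absolute value is less than $2^\ell$.

Steps 1, 2 and 3(a) take $O(M+NH)$ operations, apart from recursive calls. In step 3(b) we have $|Q|S_a>H$, so $S_a\le S_b<H$ and $1\le h<S_a$. Lemma 4 gives
$$|Q||C|\le H,\qquad |C||D|\le H,\qquad |D||V_b|\le M|Q|S_aS_b/H\le MH.$$
Thus (1) holds with $G=2MH$. Each node is visited at most once and applies Lemma 3 at most $N$ times. With denominators cleared, the weights have polynomially many bits, so fast integer multiplication performs each polynomial product in time $O^*(G)$. Choose $\nu\ge1/(2\delta)$ and recall that $M\le I$. ∎

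Omitting step 3(b) gives a slower algorithm that does not subtract.

**Theorem 2.** *Every pair $(\tau,T)$ has a positive program with $O(N(M+S^{2/3}))$ operations.*

*Proof.* Start with $Q=\{T\}$. At a leaf, or when $S_v\le S^{2/3}$, build the table of $v$ and read off the answers. Otherwise use step 2 or step 3(a), ignoring the condition involving $H$. The invariant $|Q|S_v\le S$ is preserved. Whenever step 3(a) is used,
$$|Q|S_a\le (S/S_v)\sqrt{S_v}<S^{2/3}.$$
The subtrees whose tables are built are disjoint, and each is a leaf or has table size at most $S^{2/3}$. Lemma 1 completes the count. ∎

## 5. Complexity results

SETH [5] asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $L$ variables cannot be solved in time $O(2^{(1-\eta)L})$. Its randomized version extends the results below to randomized algorithms.

In this section $U=2^L$. We identify an assignment $(y_0,\dots,y_{L-1})$ with the *time* $y=\sum_i y_i2^i\in[0,U)$. In the first construction each parallel branch checks some of the clauses, and the expected makespan reveals whether all branches can finish together.

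**Theorem 3.** *Assume SETH. For every $0<\delta<1/2$ there is a constant $c$ with the following properties. Consider trees consisting of one parallel node over at most $c$ sequences of primitive tasks, with at most $c$ values per task.*

*(a) No algorithm approximates their expected makespan within additive error $S^{-c}$ in time $O^*(S^{1-\delta})$.*

*(b) If such a tree is followed in sequence by two-valued tasks, no algorithm approximates the deadline probability of the resulting tree within additive error $S^{-c}$ in time $O^*(S^{1/2-\delta})$.*

*Proof.* Choose $k\ge3$ such that $k$-SAT has no $O(2^{(1-\delta/3)L})$ algorithm, and put $\eta=\delta/4$. The sparsification lemma [6] provides a constant $\gamma=\gamma(k,\eta)$ and an algorithm running in time $2^{\eta L}\operatorname{poly}(L)$. It rewrites a $k$-CNF as a disjunction of at most $2^{\eta L}$ $k$-CNFs on the same variables, each with at most $\gamma L$ clauses.

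In each of these formulas, at most $\eta L$ variables occur more than $k\gamma/\eta$ times. Substitute all possible values for them, retain them as unconstrained variables, and discard formulas with an empty clause. This leaves at most $2^{2\eta L}$ formulas, in which each clause shares variables with a bounded number of others.

Consider one such formula. Greedy coloring divides its clauses into $r-1$ classes, with $r=r(k,\eta)$, so that clauses in the same class have disjoint variables. Add an empty class as class $r$. Let $A_j\subseteq[0,U)$ be the nonempty set of assignments that satisfy class $j$.

For each class $j$ we build a sequence. For each clause in the class, it has a task distributed uniformly over the numbers $\sum_i y_i2^i$ given by the satisfying assignments to that clause's variables. For each remaining variable $y_i$, it has a task uniform on $\{0,2^i\}$. The makespan $Y_j$ of this sequence is uniform on $A_j$, and its table size is $|A_j|$.

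Append to each sequence a task that takes time $1$ with probability $\theta$ and time $0$ otherwise. Run the $r$ sequences in parallel. The resulting tree has $2U\le S\le2rU$, and its makespan satisfies $0\le X\le U$. Define
$$\Psi(\theta)=\sum_{y=0}^{U-1}F_X(y)=\sum_{y=0}^{U-1}\prod_{j=1}^r\bigl(F_{Y_j}(y)-\theta P_{Y_j}(y)\bigr).$$
This is a polynomial of degree at most $r$. Its coefficient of $\theta^r$ is $(-1)^r\pi$, where
$$\pi=\frac{|A_1\cap\dots\cap A_r|}{|A_1|\cdots|A_r|}.$$
We have $\pi=0$ if the formula is unsatisfiable, and $\pi\ge U^{-r}$ otherwise. Taking an $r$-th finite difference gives
$$\pi=\frac{(r+2)^r}{r!}\sum_{i=0}^r(-1)^i\binom ri\,\Psi\!\left(\frac{i+1}{r+2}\right).$$
For large $L$, it therefore suffices to know these $r+1$ values of $\Psi$ within $U^{-r-1}$.

For (a), we have $E[X]=U-\Psi(\theta)$. For (b), follow the tree by tasks uniform on $\{0,2^i\}$ for $0\le i<L$. Their sum $Z$ is uniform on $[0,U)$, so $F_{X+Z}(U-1)=\Psi(\theta)/U$. The new table size lies between $U^2$ and $2rU^2$.

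With $c=\max(r+2,2^k)$, either algorithm supplies the required accuracy. It then decides the original formula in time $2^{2\eta L}2^{(1-\delta)L}\operatorname{poly}(L)=2^{(1-\delta/2)L}\operatorname{poly}(L)$, a contradiction. ∎

**Example 2.** For $(y_0\vee y_1)\wedge(\neg y_0\vee\neg y_1)$, omitting the empty class, $Y_1$ is uniform on $\{1,2,3\}$ and $Y_2$ on $\{0,1,2\}$. The expected makespan is $(19+11\theta-2\theta^2)/9$. The quadratic term records the two satisfying assignments.

On the trees constructed for (a), any single deadline query takes only polynomial time. Indeed, $\{Y_j\le y\}$ is a disjoint union of at most $L+1$ events that fix some bits, and each of these factors over the tasks. This hardness is therefore not inherited from the deadline problem, as it is in the reduction of [1].

Deeper trees can evaluate arbitrary formulas. To show this we temporarily allow negative weights. A *signed task* $\langle a,\rho\rangle$ takes time $0$ with weight $1$ and time $a>0$ with weight $\rho$. The weight of a scenario is the product of its tasks' weights. Let $W(t)$ be the total weight of the scenarios with makespan at most $t$. Then $W(t)=0$ for $t<0$, parallel composition multiplies the functions $W$, and appending $\langle a,\rho\rangle$ in sequence replaces $W(t)$ by $W(t)+\rho W(t-a)$.

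**Lemma 5.** *For every AND/NOT formula $g$ of depth $d$ on $L$ variables, one can construct a tree of at most $2^d(L+2)$ signed tasks, with $\rho\in\{1,\frac12,-1,-2\}$ and $U\le S\le6\cdot2^dU$, such that*
$$W(y)=1\quad\text{and}\quad W(U+y)=g(y)\qquad\text{for all }0\le y<U.$$

*Proof.* For the variable $y_i$, run $\langle2^i,1\rangle$ and $\langle U+2^i,\frac12\rangle$ in parallel. The resulting $W$ rises by $1$ at each of the times $0$, $2^i$ and $U+2^i$. Appending $\langle1,-1\rangle$ makes $W$ the indicator of these three times. Appending $\langle2^j,1\rangle$ for all $j\ne i$ with $0\le j<L$ makes it the indicator of $[0,U)\cup\{U+y:y_i=1\}$. This tree has $L+2$ tasks and $S=4U$.

For a conjunction, run the two trees in parallel.

For a negation, append $\langle U,-1\rangle$, which gives $W(y)=1$ and $W(U+y)=g(y)-1$. Then run the result in parallel with $\langle U,-2\rangle$. This reverses the sign from time $U$ onwards.

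At each level of the formula, the number of tasks and the quantity $S+2$ at most double. ∎

**Theorem 4.** *Suppose that, for some $\delta>0$, one of the following exists for task trees with at most two values per task:*

*(a) an exact algorithm for the expected makespan with running time $O^*(S^{1-\delta})$;*

*(b) for some rational $0\le\kappa<1$, an exact algorithm for up to $S^\kappa$ deadlines with running time $O^*(S^{(1+\kappa)/2-\delta})$.*

*Then, for some $\eta>0$, the satisfying assignments of any Boolean formula of size $s$ on $L$ variables can be counted in time $2^{(1-\eta)L}\operatorname{poly}(s,L)$. In particular, SETH fails.*

*Proof.* We may assume $\delta<1/2$. By Spira's theorem [13], the formula can be converted in polynomial time to an equivalent AND/NOT formula of depth $O(\log s)$. Lemma 5 gives a signed tree with $n=\operatorname{poly}(s,L)$ tasks and $U\le S\le U\operatorname{poly}(s)$. The desired count is $\sum_{t=U}^{2U-1}W(t)$.

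Replace every $\rho$ by $\rho+\lambda$. This sum becomes a polynomial in $\lambda$ of degree at most $n$, so its values at $\lambda=3,\dots,n+3$ determine its value at $0$. At these points all weights are positive. Dividing each task's weights by $1+\rho+\lambda$ gives an ordinary task tree, and rescales $W$ by a known factor. It thus suffices to compute
$$\Sigma=\sum_{t=U}^{2U-1}F_X(t)$$
for the makespans $X$ of $n+1$ ordinary trees of polynomial input length.

For (a), use $\Sigma=E[\max(X,2U)]-E[\max(X,U)]$. Each maximum adds one constant task in parallel, which increases $S$ by $1$.

For (b), put $j=\lfloor2\kappa L/(1+\kappa)\rfloor$ and $q=2^j$. Append tasks uniform on $\{0,2^i\}$ for $0\le i<L-j$. Their sum $Z$ is uniform on $[0,U/q)$, so
$$\Sigma=\frac Uq\sum_{i=1}^qF_{X+Z}(U+iU/q-1).$$
The new table size $S'=SU/q$ lies between $U^{2/(1+\kappa)}$ and $U^{2/(1+\kappa)}\operatorname{poly}(s)$. Hence $q\le(S')^\kappa$. The total time is $(U^{1-2\delta/(1+\kappa)}+q)\operatorname{poly}(s,L)$, and $q\le U^{2\kappa/(1+\kappa)}$ with $2\kappa/(1+\kappa)<1$. ∎

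Under SETH, then, the dependence of Theorem 1 on the number of deadlines is also optimal.

## 6. Tightness without subtraction

We now show that Theorem 2 is tight. The example has many scenarios in which every path has length exactly $T$, and each of them will require its own multiplication.

Fix integers $K,R\ge1$. Put $M=2^{K+1}R$, $\Gamma=M(2K)^K$ and, with $0^0=1$,
$$w_j=\sum_{t=0}^{K-1}j^t\Gamma^t\qquad(0\le j<2K).$$

**Lemma 6.** *Let $d_0,\dots,d_{2K-1}$ be integers of absolute value less than $M$, at most $K$ of them nonzero. If $\sum_jd_jw_j=0$, then all of them are zero.*

*Proof.* The integers $\mu_t=\sum_jd_jj^t$, for $t<K$, satisfy $|\mu_t|<\Gamma$ and $\sum_t\mu_t\Gamma^t=0$. Reducing modulo $\Gamma$ repeatedly shows that they all vanish. Any $K$ columns of the Vandermonde matrix $(j^t)$ are linearly independent. ∎

The tree is a sequence of three *stages*. Stage $s$ has tasks $(s,0),\dots,(s,2K-1)$. It runs two sequences in parallel, one containing the tasks with even $j$ and the other those with odd $j$. Task $(s,j)$ lists the values $xw_j$ for *digits* $0\le x\le M-2$. It also lists one *dummy* value, larger than these and larger than the deadline chosen below. Thus $S=8M^{3K}$.

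Let $u(z)$ have degree less than $K$ and coefficients in $\{0,\dots,2R-2\}$, and write
$$(1+z)^Ku(z)=\sum_{j<2K}x_jz^j.$$
The $x_j$ are valid digits, since $0\le x_j\le2^K(2R-2)\le M-2$. As $-1$ is a root of multiplicity at least $K$, we have $\sum_j(-1)^jx_jj^t=0$ for all $t<K$. A stage with these digits therefore has two branches of equal length. This length $\Lambda(u)$ is linear in $u$.

Put $u^*=(2R-2)\sum_{i<K}z^i$ and $T=\Lambda(u^*)$. For any $u_1,u_2$ of degree less than $K$ with coefficients in $\{0,\dots,R-1\}$, give the three stages the digits of $u_1$, $u_2$ and $u^*-u_1-u_2$. This defines a set $\Phi$ of $R^{2K}$ distinct scenarios. In each of them, the branches of every stage tie and the makespan is $T$.

**Theorem 5.** *Every positive program for this tree and deadline has at least $R^{2K}=\Omega_K(S^{2/3})$ multiplications. Consequently, there is no $\delta>0$ for which all pairs $(\tau,T)$ have positive programs with $O^*(S^{2/3-\delta})$ operations.*

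*Proof.* Let $n=6K$. For a scenario $\omega$, let $p^\omega$ be the product of its $n$ variables. Let $f=\sum p^\omega$, over the scenarios that meet the deadline. This nonzero polynomial is homogeneous of degree $n$ and contains no dummy variable.

The program need only agree with $f$ on probability vectors, so we first deal with normalization. Substitute for each dummy variable $1$ minus the sum of the other variables of its task. The output then equals $f$ on an open set, and hence identically. Let $P$ be the output when the dummy variables are instead replaced by $1$. Each monomial of the original output has the same lowest-degree term under the two substitutions. These terms have positive coefficients and cannot cancel. Hence
$$P=f+\text{terms of degree greater than }n.\tag{2}$$

We work with the program for $P$. A *derivation* is a tree obtained by unfolding this program from its output, keeping one argument of each addition and both arguments of each multiplication, and using no zero constant. By positivity, the monomials of $P$ are exactly the products of the variables at the leaves of derivations.

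Call a set of tasks *heavy* if it contains more than $K$ tasks from each of at least two stages. For each $\omega\in\Phi$, fix a derivation of $p^\omega$, and label each of its nodes by the set of tasks whose variables lie below it. The root is heavy and the leaves are not. Choose a heavy node with no heavy child. It must be a multiplication, and we assign this operation to $\omega$.

Let $A_1,A_2$ be the labels of its children, and let $A_0$ contain the remaining tasks. The set $A_0$ is the complement of a heavy set, so none of $A_0,A_1,A_2$ is heavy. Write $p^\omega=m_0m_1m_2$ accordingly.

Suppose that $\omega'\in\Phi$ is assigned the same operation, with $p^{\omega'}=m_0'm_1'm_2'$. Fix $i\in\{0,1,2\}$. Grafting the derivations shows that exchanging $m_i$ and $m_i'$ produces two monomials of $P$. Their degrees add up to $2n$. By (2), both are monomials of scenarios that meet the deadline. In particular, $m_i'$ involves exactly the tasks in $A_i$.

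For $(s,j)\in A_i$, let $d_{s,j}$ be its digit in $\omega'$ minus its digit in $\omega$. Put $d_{s,j}=0$ for the other tasks, and define
$$e_s=\sum_{j\text{ even}}d_{s,j}w_j,\qquad o_s=\sum_{j\text{ odd}}d_{s,j}w_j.$$
The two exchanged scenarios have makespans $T+\sum_s\max(e_s,o_s)$ and $T-\sum_s\min(e_s,o_s)$. Both are at most $T$, so
$$\sum_s\max(e_s,o_s)\le0\le\sum_s\min(e_s,o_s).$$
It follows that $e_s=o_s$ for every $s$, and that $e_1+e_2+e_3=0$.

Since $A_i$ is not heavy, it has at most $K$ tasks in each of two stages. In these stages Lemma 6, applied to $e_s-o_s=0$, shows that all $d_{s,j}$ vanish. The third stage then has $e_s=o_s=0$, and Lemma 6 applies to each of its branches separately. Hence $\omega$ and $\omega'$ agree on $A_i$. As $i$ was arbitrary, $\omega=\omega'$. The program therefore has at least $|\Phi|=R^{2K}$ multiplications.

Finally, with uniform probabilities the tree has input length $I=O_K(M\log M)$. A bound of the form $O(I^aS^{2/3-\delta})$ is violated by choosing $K$ with $3K\delta>a$ and letting $R$ grow. ∎

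For fixed $K$, Theorem 1 handles this tree with $M^{3K/2+1}(\log M)^{O(1)}$ arithmetic operations, whereas positive programs need $\Omega_K(M^{2K})$. Subtraction thus gives a polynomial speedup already at $K=3$, a plan with eighteen tasks.

## 7. Discussion

All three exponents are worst-case statements in terms of $S$. Particular trees can be much easier, and the lower bounds say nothing about a single sequence.

**Medians and means.** Binary search with Theorem 1 finds any fixed quantile of the makespan exactly in time $O^*(S^{1/2+\delta})$. Under SETH, the median is therefore quadratically cheaper than the mean in the worst case.

**Approximation.** By Theorem 3, under SETH, no approximation scheme improves on the exponents $1$ and $1/2$ by $\delta$ once the error must be at most $S^{-c}$. The constant $c$ depends on $\delta$ and is not explicit, so this does not give an explicit optimal exponent of $1/\varepsilon$.

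**Other operations.** Theorem 5 concerns exact programs without division and without tests on the probabilities. It does not cover the Trim operator of [1]. We do not know whether division alone can lower the exponent $2/3$.

## 8. Related work

**Makespan distributions.** The closest work is [1], whose two hardness results are refined here. Its proof for the expectation compares a makespan with two constants and takes the difference, a step reused in Theorem 4(a). Earlier hardness results are due to Möhring [14] for sums and to Hagstrom [15] for general project networks. Cohen, Grinshpoun and Weiss [16] optimize a single trimming step. We know of no earlier matching exponents for exact evaluation of task trees.

**Subset Sum.** Theorem 1 extends the exponent of Horowitz and Sahni [2] from sequences to trees. Assuming that their algorithm is optimal would be the obvious route to lower bounds, but faster randomized algorithms were given by Li and Ye [3] and in [4], the latter with running time $O(2^{0.49n})$. The SETH bound of Abboud, Bringmann, Hermelin and Shabtay [17] concerns the numerical target, and gives no explicit exponent of $S=2^n$. Formula satisfiability as a weaker basis for lower bounds appears in [18], and interpolation in counting reductions goes back to Valiant [19].

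**Modular counting.** Subtracting false matches from a modular convolution is due to Carmosino et al. [7], who guess the false matches. Kasliwal, Polak and Sharma [8] find them by quadratic-time preprocessing. Greedy choice of the modulus appears in [9, 10]. What Section 4 adds is that, in a task tree, the values split into a few sumsets even though the probabilities do not. This lets meet-in-the-middle list the false matches.

**Monotone computation.** Derivations, exchange arguments and lowest-degree parts are classical tools; see Jerrum and Snir [20]. Valiant [21] showed that subtraction can give exponential savings for other polynomials. Codes are used for monotone arithmetic lower bounds in [22], and de Colnet [23] proves lower bounds for decomposable circuits representing one linear constraint. The particular feature of Section 6 is the use of ties between parallel branches, which prevents a program from usefully splitting a stage.
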